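\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A first-step proof of Bernstein's inequality\\ for nonstationary Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for time series rest on exponential inequalities for dependent data. \cite{ADF19} established a Bernstein inequality for Lipschitz functions of contracting, non-homogeneous Markov chains by means of a martingale decomposition. In this paper we prove their theorem, with the same assumptions and the same constants, without constructing this decomposition. Once the first state is frozen, the rest of the chain satisfies the assumptions again, so the theorem is its own induction hypothesis. What remains is to study one function of one variable. The same argument gives Cram\'er and McDiarmid inequalities, and applies to periodic autoregressions that contract only over a whole period.
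\end{abstract}

\section{Introduction}

In learning theory, exponential inequalities are what allows one to pass from the empirical risk of a predictor to its true risk. When the data have a trend or a seasonal pattern, these inequalities must hold without independence and without stationarity.

Theorem 3.1 of \cite{ADF19} is such a result. It is a Bernstein inequality for $f(X_1,\dots,X_n)$, where $f$ is separately Lipschitz and $X_t=F_t(X_{t-1},\varepsilon_t)$ contracts on average. Its proof introduces the $n$ functions
$$g_t(X_1,\dots,X_t)=\E[f(X_1,\dots,X_n)\mid X_1,\dots,X_t].$$
A backward induction establishes a weighted Lipschitz property for each $g_t$. This property is used to dominate the martingale increments, and a second induction combines their conditional Laplace transforms.

In this paper we show that this construction can be dispensed with. Given $X_1=x$, the sequence $(X_2,\dots,X_n)$ is a shorter chain of the same kind, and $f(x,\cdot)$ is separately Lipschitz. The theorem for $n-1$ variables therefore controls all the randomness except that of $X_1$. The contribution of $X_1$ is bounded by running the chain from two points with the same noise. No filtration or martingale is needed, and no property of $g_2,\dots,g_n$ has to be proved.

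We end this introduction with a review of related proofs. The model is described in Section~\ref{s:not}. The complete proof of the Bernstein inequality is in Subsections~\ref{s:lemma} and~\ref{s:bern}, and three variants are stated after it. Section~\ref{s:ar} deals with periodic autoregressions. Section~\ref{s:proofs} collects the proofs of these additional results.

\subsection{State of the art}

For independent variables, see \cite{BLM13}. The two scalar computations used below are classical and can be found in Chapter 2 of that book: the expansion of a Laplace transform under Bernstein's moment condition, and the optimization of the resulting Chernoff bound.

The martingale method for separately Lipschitz functions is presented in \cite{McD89}. For homogeneous chains, Theorem~\ref{t:bern} is due to \cite{DF15}, whose proof \cite{ADF19} carried over to non-homogeneous chains. The same scheme, including the backward induction, is used by \cite{DDF19} under weaker assumptions. See \cite{FAD22} for contraction rates that depend on time, and \cite{KR17} for a general account of the method.

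Three other works are close to ours. \citet[Theorem 2.11 and Proposition 3.1]{DGW04} prove sub-Gaussian bounds with a martingale whose increments are controlled by comparing two trajectories driven by the same noise. We borrow this comparison. \citet[Lemma 3.2]{J09} tensorizes a Laplace transform along a Markov jump process. That argument is not phrased with martingales, but it uses all the functions $g_t$ and two downward recursions. \cite{BB06} obtain the Gaussian counterpart of Theorem~\ref{t:bern} from transportation inequalities. They remark, without giving details, that an induction on the dimension is also possible.

Splitting a Laplace transform according to the value of one variable is a standard device. It is used for product measures in \citet[Section 1.6]{L01} and for mixtures by \cite{CM10}. Thus the tools of this paper are known. Our contribution is to observe that, if the splitting is made at the first state, the Bernstein inequality reproduces itself with its exact constants.

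Finally, \cite{HL24} and \cite{Z26} prove Bernstein inequalities for Markov chains by operator methods. These concern additive functionals under a gap condition relative to an invariant law, which the chains below need not have.

\section{Notations}
\label{s:not}

We work in the setting of \cite{ADF19}. The state space $(\mathcal X,d)$ and the noise space $(\mathcal Y,d_{\mathcal Y})$ are complete separable metric spaces. The noises $(\varepsilon_t)_{t\ge2}$ are i.i.d.\ copies of a variable $\varepsilon$, and are independent of the initial state $X_1$. We write $P_\xi$ for the law of a random variable $\xi$. The chain is
\begin{equation}\label{e:chain}
X_t=F_t(X_{t-1},\varepsilon_t),\qquad t\ge2,
\end{equation}
with measurable maps $F_t:\mathcal X\times\mathcal Y\to\mathcal X$. There are constants $\rho\in[0,1)$ and $C>0$ such that, for all $t,x,x',y,y'$,
\begin{align}
\E\big[d(F_t(x,\varepsilon),F_t(x',\varepsilon))\big]&\le\rho\, d(x,x'),\label{e:contract}\\
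d(F_t(x,y),F_t(x,y'))&\le C\,d_{\mathcal Y}(y,y').\label{e:noise}
\end{align}
A typical example is $X_t=a_tX_{t-1}+\varepsilon_t$ with $\sup_t|a_t|<1$.

For an $\mathcal X$-valued random variable $\xi$, and for the noise, put
$$
G_\xi(x)=\int d(x,x')P_\xi(dx'),\qquad
G_\varepsilon(y)=\int C\,d_{\mathcal Y}(y,y')P_\varepsilon(dy').
$$
Let $K_t=1+\rho+\dots+\rho^t$. Throughout, $f:\mathcal X^n\to\mathbb R$ is separately Lipschitz, that is,
$$
|f(x_1,\dots,x_n)-f(x_1',\dots,x_n')|\le\sum_{t=1}^n d(x_t,x_t'),
$$
and we study
$$
S_n=f(X_1,\dots,X_n)-\E[f(X_1,\dots,X_n)].
$$

\section{Main results}
\label{s:main}

\subsection{Main lemma: freezing the first state}
\label{s:lemma}

For $x\in\mathcal X$, let $(X_t^x)_{t\ge1}$ be the solution of \eqref{e:chain} with $X_1^x=x$. The same noises are used for every $x$.

\begin{lemma}\label{l:freeze}
Assume \eqref{e:chain}--\eqref{e:noise}, and let $x,x'\in\mathcal X$.
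\begin{enumerate}
\item The chain $(X_2^x,X_3^x,\dots)$ satisfies \eqref{e:chain}--\eqref{e:noise} with the same $\rho$, $C$ and $P_\varepsilon$, and its initial state is such that $G_{X_2^x}(X_2^x)\le G_\varepsilon(\varepsilon_2)$.
\item We have $\sum_{t=1}^n\E[d(X_t^x,X_t^{x'})]\le K_{n-1}\,d(x,x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain in Point 1 uses the maps $F_3,F_4,\dots$ and starts from $F_2(x,\varepsilon_2)$, which is independent of $(\varepsilon_t)_{t\ge3}$. The bound on $G_{X_2^x}$ is \eqref{e:noise} with $t=2$ and $y=\varepsilon_2$, integrated in $y'$. For Point 2, $\varepsilon_t$ is independent of $(X_{t-1}^x,X_{t-1}^{x'})$, so by \eqref{e:contract} each term of the sum is at most $\rho$ times the previous one.
\end{proof}

\subsection{Application: Bernstein inequality}
\label{s:bern}

\begin{thm}[\citealp{ADF19}, Theorem 3.1]\label{t:bern}
Assume \eqref{e:chain}--\eqref{e:noise}. Let $M>0$ and $V_1,V_2\ge0$ satisfy, for all integers $k\ge2$,
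\begin{equation}\label{e:moments}
\E\big[G_{X_1}(X_1)^k\big]\le\frac{k!}2V_1M^{k-2},\qquad
\E\big[G_\varepsilon(\varepsilon)^k\big]\le\frac{k!}2V_2M^{k-2}.
\end{equation}
Put $\delta=MK_{n-1}$ and $V_{(n)}=V_1K_{n-1}^2+V_2\sum_{k=2}^nK_{n-k}^2$. Then $f(X_1,\dots,X_n)$ is integrable and, for $s\in[0,\delta^{-1})$,
\begin{equation}\label{e:laplace}
\E[e^{\pm sS_n}]\le\exp\left(\frac{s^2V_{(n)}}{2(1-s\delta)}\right).
\end{equation}
Hence, for $u>0$,
\begin{align*}
\PP(\pm S_n\ge u)
&\le\exp\left(\frac{-u^2}{V_{(n)}\big(1+\sqrt{1+2u\delta/V_{(n)}}\big)+u\delta}\right)\\
&\le\exp\left(\frac{-u^2}{2(V_{(n)}+u\delta)}\right).
\end{align*}
\end{thm}

\begin{proof}
We argue by induction on $n$, for all chains and all $f$ at once. Write
$$
K=K_{n-1},\qquad c=\frac{s^2}{2(1-s\delta)},\qquad Z(x)=f(x,X_2^x,\dots,X_n^x).
$$

\emph{The rest of the chain.} Let $n\ge2$. By Point 1 of Lemma~\ref{l:freeze}, the theorem for $n-1$ variables applies to $f(x,\cdot)$ and $(X_2^x,\dots,X_n^x)$, with $V_2$ in place of $V_1$. Its two constants are then $MK_{n-2}\le\delta$ and $V_{(n)}-V_1K^2$. So $g(x)=\E[Z(x)]$ is finite and
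\begin{equation}\label{e:rest}
\E\big[e^{\pm s(Z(x)-g(x))}\big]\le e^{c(V_{(n)}-V_1K^2)}.
\end{equation}
For $n=1$, \eqref{e:rest} needs no induction hypothesis, as both sides equal $1$.

\emph{The first state.} By Point 2 of Lemma~\ref{l:freeze}, $g$ is $K$-Lipschitz. Since $G_{X_1}$ is finite at some point, $m=\E[g(X_1)]$ is finite, and
$$
|g(x)-m|\le\int|g(x)-g(x')|P_{X_1}(dx')\le K\,G_{X_1}(x).
$$
Expand the exponential. The linear term has mean zero, so \eqref{e:moments} gives
\begin{equation}\label{e:first}
\E\big[e^{\pm s(g(X_1)-m)}\big]
\le1+\frac{V_1}{2}\sum_{k\ge2}(sK)^kM^{k-2}
=1+cV_1K^2\le e^{cV_1K^2}.
\end{equation}

\emph{Conclusion.} We have $f(X_1,\dots,X_n)=Z(X_1)$, and $X_1$ is independent of the noises. By Fubini's theorem, \eqref{e:rest} and \eqref{e:first},
\begin{equation}\label{e:fubini}
\E\big[e^{\pm s(Z(X_1)-m)}\big]
=\int\E\big[e^{\pm s(Z(x)-g(x))}\big]\,e^{\pm s(g(x)-m)}P_{X_1}(dx)
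\le e^{cV_{(n)}}.
\end{equation}
Taking $s>0$ shows that $Z(X_1)$ is integrable, and its mean is $m$ by Fubini's theorem. Thus \eqref{e:fubini} is \eqref{e:laplace}.

The tail bounds follow in the usual way. Write $V=V_{(n)}$. If $V=0$, then \eqref{e:laplace} gives $\E[\cosh(sS_n)]\le1$, so $S_n=0$ a.s.\ and the tails vanish. Otherwise, put $r=\sqrt{1+2u\delta/V}$ and $s=(1-1/r)/\delta$. Since $u\delta=V(r^2-1)/2$, Markov's inequality yields
$$
-\log\PP(\pm S_n\ge u)\ge su-\frac{s^2Vr}2=\frac{V(r-1)^2}{2\delta^2}=\frac{u^2}{V(1+r)+u\delta}.
$$
The last bound of the theorem comes from $r\le1+u\delta/V$.
\end{proof}

\begin{rem}
It matters which end of the chain is removed. Integrating out $X_n$ gives a function whose Lipschitz constant in $x_{n-1}$ can be $1+\rho$. One then leaves the class of functions in the theorem, and this is why the martingale proof needs a separate statement with weights. Freezing $X_1$ keeps both the function and the chain in their classes. If our induction is unrolled, the terms $g(X_1)-m$ of its successive stages are the martingale increments. The saving is that only the first of them has to be defined and estimated.
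\end{rem}

\subsection{Cram\'er and McDiarmid inequalities, and an extension}

The results of this subsection are proved in Section~\ref{s:proofs}. The first one is Proposition 3.1 of \cite{ADF19}, where it has its own martingale proof. It is in fact a special case of Theorem~\ref{t:bern}.

\begin{prop}\label{p:cramer}
Assume \eqref{e:chain}--\eqref{e:noise}. Let $a>0$ and $A_1,A_2\ge1$ satisfy $\E[e^{aG_{X_1}(X_1)}]\le A_1$ and $\E[e^{aG_\varepsilon(\varepsilon)}]\le A_2$. Put
$$
\theta=\frac a{K_{n-1}},\qquad
A=\frac2{e^2}\left(A_1+A_2\sum_{k=2}^n\frac{K_{n-k}^2}{K_{n-1}^2}\right).
$$
Then the conclusions of Theorem~\ref{t:bern} hold with $\delta=1/\theta$ and $V_{(n)}=2A/\theta^2$.
\end{prop}

Replacing \eqref{e:first} by Hoeffding's lemma gives a McDiarmid inequality. We state its classical form, rather than the refined form given by \cite{ADF19}. Primes denote an independent copy of $(X_1,(\varepsilon_t)_{t\ge2})$.

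\begin{prop}\label{p:mcd}
Assume \eqref{e:chain} and \eqref{e:contract}. Let $M_1,\dots,M_n>0$ be such that, almost surely, $d(X_1,X_1')\le M_1$ and
$$
d\big(F_k(X_{k-1},\varepsilon_k),F_k(X_{k-1},\varepsilon_k')\big)\le M_k,\qquad 2\le k\le n.
$$
Put $W=\sum_{k=1}^nK_{n-k}^2M_k^2$. Then, for $s,u\ge0$,
$$
\E[e^{\pm sS_n}]\le e^{s^2W/8}\qquad\text{and}\qquad\PP(\pm S_n\ge u)\le e^{-2u^2/W}.
$$
\end{prop}

Contraction entered the proof only through the sum in Point 2 of Lemma~\ref{l:freeze}. It can therefore be replaced by a non-homogeneous version of condition (3.4) of \cite{DGW04}. Let $(X_t^{k,x})_{t\ge k}$ be the solution of \eqref{e:chain} that starts from $x$ at time $k$.

\begin{prop}\label{p:sum}
Assume \eqref{e:chain}, \eqref{e:noise} and \eqref{e:moments}. Let $\Lambda_1,\dots,\Lambda_n\ge1$ satisfy, for $1\le k\le n$ and all $x,x'$,
\begin{equation}\label{e:sum}
\sum_{t=k}^n\E\big[d(X_t^{k,x},X_t^{k,x'})\big]\le\Lambda_k\,d(x,x').
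\end{equation}
Then the conclusions of Theorem~\ref{t:bern} hold with $\delta=M\max_k\Lambda_k$ and $V_{(n)}=V_1\Lambda_1^2+V_2\sum_{k=2}^n\Lambda_k^2$.
\end{prop}

\section{Application to periodic autoregressive models}
\label{s:ar}

Consider, in $\mathbb R^p$, the process
$$X_t=f_t^*(X_{t-1})+\varepsilon_t,$$
for which \eqref{e:noise} holds with $C=1$. Suppose that $f_t^*$ is $\rho_t$-Lipschitz, where $(\rho_t)$ has period $T$ and $q=\rho_1\cdots\rho_T<1$. Some of the $\rho_t$ may exceed $1$. With empty products equal to $1$, put
$$
\Lambda=\frac1{1-q}\max_{1\le k\le T}\sum_{j=0}^{T-1}\rho_{k+1}\cdots\rho_{k+j}.
$$
Fix $\kappa$-Lipschitz predictors $f_2,\dots,f_n$ and an $L$-Lipschitz loss $\ell$, with $n\ge2$ and $L>0$. The empirical risk and the risk are
$$
r_n=\frac1{n-1}\sum_{t=2}^n\ell\big(X_t-f_t(X_{t-1})\big),\qquad R_n=\E[r_n].
$$

\begin{cor}\label{c:ar}
Under \eqref{e:moments}, for $v>0$,
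$$
\PP\big(\pm(r_n-R_n)\ge L(1+\kappa)\Lambda v\big)
\le\exp\left(\frac{-(n-1)v^2}{2\big(V_2+\frac{V_1}{n-1}+Mv\big)}\right).
$$
\end{cor}

The case considered by \cite{ADF19} is $\rho_t\equiv\rho$ and $\kappa=\rho$, for which $\Lambda=1/(1-\rho)$. A deviation bound of this type is the starting point of their results on estimation and period selection, which we do not revisit.

\section{Proofs}
\label{s:proofs}

\begin{proof}[Proof of Proposition~\ref{p:cramer}]
As in \cite{DF15}, for $z\ge0$ and $k\ge2$,
$$
\frac{z^ke^{-z}}{k!}\le\frac{k^ke^{-k}}{k!}\le\frac2{e^2},
$$
because consecutive values of the middle term have ratio $(1+1/k)^k/e\le1$. Take $z=aG_{X_1}(X_1)$, and then $z=aG_\varepsilon(\varepsilon)$. This gives \eqref{e:moments} with $M=1/a$ and $V_i=4A_i/(ea)^2$. For these values, $\delta=1/\theta$ and $V_{(n)}=2A/\theta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mcd}]
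We use the induction of Theorem~\ref{t:bern}, with the same $Z$, $g$, $m$ and $K$. Let $n\ge2$. By Fubini's theorem, for $P_{X_1}$-almost every $x$, the chain $(X_2^x,\dots,X_n^x)$ satisfies the assumptions with the constants $M_2,\dots,M_n$. For these $x$, $Z(x)$ is integrable and
$$
\E\big[e^{\pm s(Z(x)-g(x))}\big]\le e^{s^2(W-K^2M_1^2)/8}.
$$
This is trivially true for $n=1$. Point 2 of Lemma~\ref{l:freeze}, whose proof does not use \eqref{e:noise}, gives $\E|Z(x)-Z(x')|\le Kd(x,x')$. So $g$ is finite everywhere and $K$-Lipschitz. Hence $|g(X_1)-g(X_1')|\le KM_1$ a.s., and $g(X_1)$ lies a.s.\ in an interval of length $KM_1$.

Hoeffding's lemma \citep[Lemma 2.2]{BLM13} states that $\E[e^{\pm sU}]\le e^{s^2b^2/8}$ for a centered variable $U$ with values in an interval of length $b$. Apply it to $U=g(X_1)-m$. The identity in \eqref{e:fubini} then gives the first bound. Markov's inequality with $s=4u/W$ gives the second.
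\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sum}]
Follow the proof of Theorem~\ref{t:bern} with $K=\Lambda_1$. The chain $(X_2^x,\dots,X_n^x)$ satisfies \eqref{e:sum} with the constants $\Lambda_2,\dots,\Lambda_n$. As before, it satisfies \eqref{e:moments} with $V_2$ in place of $V_1$. The induction hypothesis thus gives \eqref{e:rest}. By \eqref{e:sum} with $k=1$, $g$ is $K$-Lipschitz. Since $MK\le\delta$, \eqref{e:first} holds with ``$\le$'' in place of ``$=$''. The rest is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ar}]
We have $\|X_{k+j}^{k,x}-X_{k+j}^{k,x'}\|\le\rho_{k+1}\cdots\rho_{k+j}\|x-x'\|$, and this product is multiplied by $q$ when $j$ increases by $T$. So \eqref{e:sum} holds with $\Lambda_k=\Lambda$ for all $k$. Each $X_t$ appears in at most two terms of $(n-1)r_n$, with Lipschitz constants $L$ and $L\kappa$. Hence $(n-1)r_n/(L(1+\kappa))$ is a separately Lipschitz function of the chain. Apply the last tail bound of Proposition~\ref{p:sum} with $u=(n-1)\Lambda v$.
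\end{proof}

\end{document}
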